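\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Sd}{\mathbb S^{d-1}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\NN}{\mathcal N}
\newcommand{\RR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title[A linear law of robustness]{A linear law of robustness for narrow two-layer networks with arbitrary activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

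\begin{document}

\begin{abstract}
Bubeck, Li and Nagaraj conjectured that a two-layer network of width $m$, with any Lipschitz activation and unrestricted weights, needs Lipschitz constant of order $\sqrt{n/m}$ to fit $n$ random labels on $\Sd$. Shmalo proved this up to a logarithm for piecewise-linear activations. For general activations that paper gives projection floors, valid for $m\lesssim\log n$, which grow like $n^{2/(m+1)}$.

We determine how far these floors can be raised. If $m\le cn/(d\log n)$, then with high probability every sum of $m$ ridge functions, with arbitrary continuous profiles, that fits a constant below the noise floor satisfies
\[
\Lip(f)\ \ge\ c\,\frac nm\sqrt{\frac{d}{\log(2m)}}.
\]
This exceeds the conjectured bound by a factor of order at least $d$. For $d\ge\log n$, the rate $\sqrt d\,n/m$ is attained by exact interpolants: up to a constant at each fixed width $m\ge2$ and for $C\log n\le m\le d$, and up to logarithms at all other widths $m\ge2$ in the range. Exact interpolation at width one has the different rate $n^2/\sqrt d$, up to one logarithm.

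The lower bound allows arbitrary cancellation between units. In place of kink rigidity it uses a bound on the growth of ridge polynomials on the complexified sphere, proved by a tensor-power argument along isotropic subspaces.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A network that memorizes noise must be steep unless it is large. The basic test case for this principle is the class
\[
\NN_m(\psi)=\Bigl\{f(x)=\sum_{j=1}^ma_j\psi(\inn{w_j}x+b_j)+\inn vx+c\Bigr\},
\]
in which all parameters are unrestricted. The affine term follows \cite{Sh}; our constructions do not use it.

\begin{conjecture}[Bubeck--Li--Nagaraj \cite{BLN}]\label{conj}
Fix a Lipschitz activation $\psi$. Given $n$ independent uniform points of $\Sd$ with independent random signs as labels, with high probability every interpolating network of width $m$ has Lipschitz constant at least $c\sqrt{n/m}$ on the sphere.
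\end{conjecture}

Bubeck and Sellke \cite{BS} proved this, up to logarithms, for polynomially bounded weights. Wu, Huang and Zhang \cite{WHZ} and Peter \cite{Peter} treated other covariate distributions, again with bounded parameters. Shmalo \cite{Sh} removed the bound on the weights for piecewise-linear $\psi$, at the cost of one logarithm, by showing that kinks on different hyperplanes cannot cancel.

For general $\psi$ there is no such rigidity, and the known bounds use only that $f$ factors through a projection. This gives $\sqrt{d/m}$ in \cite[Theorem~4]{BLN}. The strongest result of this kind is \cite[Theorem~8.3]{Sh}: if $p=m+1\le c\min(d,\log n)$ and $n\ge Cpd\log(nd)$, then exact interpolation forces
\begin{equation}\label{eq:old}
\Lip(f)\ge\frac{c\sqrt d}p\Bigl(\frac{n^2}{pd\log(nd)}\Bigr)^{1/p}.
\end{equation}
The exponent of $n$ tends to zero with the width, and closing the gap to $\sqrt{n/m}$ is left open in \cite[Section~8]{Sh}.

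We keep the hypothesis $n\gtrsim md\log n$, drop the restrictions on $p$, and find the true order. Up to logarithms, the comparison for exact interpolation is as follows.
\[
\begin{array}{ccc}
\toprule
\text{width}&\text{floor \eqref{eq:old}}&\text{true order}\\
\midrule
1&n&n^2/\sqrt d\\
2&d^{1/6}n^{2/3}&\sqrt d\,n\\
3&d^{1/4}n^{1/2}&\sqrt d\,n\\
4\le m\le c\log n&\sqrt d\,(n^2/d)^{1/(m+1)}&\sqrt d\,n\\
c\log n<m\le cn/(d\log n)&\text{none}&\sqrt d\,n/m\\
\bottomrule
\end{array}
\]

\subsection{Notation and conventions}
\begin{itemize}
\item $\mu$ is the uniform probability measure on $\Sd$, $d\ge3$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ of a function, and its Euclidean Lipschitz constant $\Lip(f)$, refer to the sphere.
\item The data $(x_i,y_i)_{i\le n}$, $n\ge2$, are i.i.d., with $x_i\sim\mu$, $y_i\in[-1,1]$ and $\sigma^2=\EE\Var(y\mid x)>0$. \emph{Sign labels} are uniform on $\{\pm1\}$ and independent of the inputs.
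\item $\RR_m$ is the class of sums $\sum_{j\le m}g_j(\inn{u_j}x)$ with unit vectors $u_j$ and arbitrary continuous \emph{profiles} $g_j$. Thus $\NN_m(\psi)\subset\RR_{m+1}$ for every continuous $\psi$.
\item $c,C$ are positive absolute constants whose values vary, and $(a)_k=a(a+1)\cdots(a+k-1)$.
\end{itemize}

\subsection{The results}

\begin{theorem}[Linear law]\label{thm:main}
There are absolute constants $c_0,C_0>0$ with the following property. Let $\eps\in(0,\sigma^2]$ and $n\ge C_0\eps^{-2}md\log n$. With probability at least $1-Ce^{-c\eps^2n}$, every $f\in\RR_m$ with $\frac1n\sum_i(f(x_i)-y_i)^2\le\sigma^2-\eps$ satisfies
\[
\Lip(f)\ \ge\ c_0\,\eps^{3/2}\,\frac nm\sqrt{1+\frac d{\log(2m/\eps)}}.
\]
\end{theorem}

\begin{corollary}[The conjecture for narrow networks]\label{cor:bln}
Take sign labels and $m\le cn/(d\log n)$. With probability at least $1-Ce^{-cn}$, simultaneously for all continuous $\psi$, every $f\in\NN_m(\psi)$ with mean squared error at most $1/2$ has $\Lip(f)\ge c\,d\sqrt{n/m}$.
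\end{corollary}

\begin{theorem}[Optimal rate]\label{thm:rate}
Take sign labels, $d\ge\max(4,\log n)$ and $2\le m\le cn/(d\log n)$. Let $L_m$ be the infimum of $\Lip(f)$ over all $f\in\RR_m$ that interpolate the data. For $\delta\in(0,1)$, with probability at least $1-\delta-C/n$,
\[
\frac c{\sqrt{\log(2m)}}\ \le\ \frac{L_m}{\sqrt d\,n/m}\ \le\ C\delta^{-1/2}\min(m,\log^2n).
\]
If $C\log n\le m\le d$, the right side can be replaced by $C$.
\end{theorem}

\begin{theorem}[Width one]\label{thm:one}
Take sign labels and $\max(4,\log n)\le d\le cn/\log n$. With probability at least $1-C/n$ both of the following hold.
\begin{itemize}
\item[(i)] Every $f(x)=g(\inn ux)+\inn vx$ with $\max_i|f(x_i)-y_i|\le\frac14$ has $\Lip(f)\ge cn^2/(\sqrt d\log n)$.
\item[(ii)] Some $f\in\RR_1$ interpolates the data with $\Lip(f)\le Cn^2/\sqrt d$.
\end{itemize}
\end{theorem}

\subsection{Guide to the results}
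All proofs are in Appendix~\ref{app}.
\begin{itemize}
\item \ref{lem:smooth}, \ref{lem:moment}: reduction to polynomials, and their second moment at complex points.
\item \ref{lem:tensor}, \ref{prop:growth}, \ref{prop:flat}: the tensor-power lemma, the growth bound, and flatness.
\item \ref{prop:dim}: effective dimension for fixed directions.
\item \ref{lem:trace}, \ref{thm:pen}: passage to directions chosen after seeing the data.
\item \ref{prop:two}, \ref{prop:mid}, \ref{prop:wide}: the three interpolants.
\item \ref{prop:psi}: realization with one fixed activation.
\end{itemize}

\subsection{The idea of the proof}
Projection onto spherical harmonics preserves the ridge structure, and each degree contributes at most $m$ dimensions. A function of slope $L$ uses about $\min(L,L^2/d)$ degrees, so counting degrees suggests only $L\gtrsim n/m+\sqrt{nd/m}$. Yet a single profile of slope $L$ oscillates just $L/\sqrt d$ times on the interval of length $d^{-1/2}$ that holds most of the data. We need the same count for a sum whose terms may be huge and nearly cancel.

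We therefore never estimate an individual unit. The $k$-th derivative of a ridge sum lies in the span $W_k$ of $m$ tensor powers, and $W_{k+l}\subset W_k\otimes W_l$. A dimension count at the single order $k\approx\log m$ then controls every higher order. To use this with information on the sphere alone, we differentiate along affine spaces contained in its complexification. The resulting growth bound shows that about $mL\sqrt{\log(2m)/d}$ linear conditions make a ridge polynomial of frequency $L$ negligible on most of the sphere. Choosing the directions costs a further $md\log n$, and the total must be of order $n$.

Several ingredients have precedents. Maiorov \cite{Mai} combined orthogonal expansions with sign-pattern counting to bound approximation by ridge sums from below. Deducing real estimates from complex growth is the method of Donnelly and Fefferman \cite{DF}. The inclusion of tensor spaces above is the defining property of a subproduct system \cite{SS}. Sources for the constructions are given in Section~\ref{sec:upper}.

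\section{The polynomial form}\label{sec:poly}

We use standard facts on spherical harmonics \cite{AH}. Write $F=\sum_\ell F_\ell$ for the decomposition by degree, $\lambda_\ell=\ell(\ell+d-2)$, and
\[
\|F\|_H^2=\|F\|_2^2+\|\nabla F\|_2^2=\sum_\ell(1+\lambda_\ell)\|F_\ell\|_2^2,
\]
with $\nabla$ the tangential gradient. The Gegenbauer polynomial normalized by $P_\ell(1)=1$ is
\[
P_\ell(t)={}_2F_1\bigl(-\ell,\ell+d-2;\tfrac{d-1}2;\tfrac{1-t}2\bigr).
\]

For unit vectors $U=(u_1,\dots,u_m)$, let $H_{U,\ell}$ be the span of the functions $P_\ell(\inn{u_j}\cdot)$, and put $V_{U,N}=\bigoplus_{\ell\le N}H_{U,\ell}$. This is the space of ridge sums with directions $U$ and polynomial profiles of degree at most $N$. For $\Lambda\ge1$, let $N(\Lambda)\le\Lambda$ be the largest $\ell$ with $\lambda_\ell\le\Lambda^2$. Put $V_U(\Lambda)=V_{U,N(\Lambda)}$; its dimension is at most $2m\Lambda$.

\begin{lemma}[Smoothing]\label{lem:smooth}
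If $f\in\RR_m$ has directions $U$ and $\Lip(f)=L<\infty$, then for each $N\ge1$ some $F\in V_{U,N}$ satisfies $\|F-f\|_\infty\le L\sqrt{2d/N}$ and $\|F\|_H^2\le\|f\|_\infty^2+L^2$.
\end{lemma}

Let $\mathcal Q=\{z\in\C^d:z\cdot z=1\}$, where the dot product is bilinear. Every point of $\mathcal Q$ has the form $x\cos\theta+\xi\sin\theta$ with $x,\xi$ real orthonormal and $\theta\in\C$. Hence the values of a polynomial on $\Sd$ determine its values on $\mathcal Q$.

\begin{lemma}[Complex second moment]\label{lem:moment}
For a real polynomial $F$, a uniformly random orthonormal triple $(x,v,w)$ and $t\ge0$,
\[
\EE|F(x+t(v+iw))|^2=\sum_\ell\|F_\ell\|_2^2\sum_{k\le\ell}\frac{\prod_{r=0}^{k-1}(\lambda_\ell-\lambda_r)}{k!\,(\frac{d-1}2)_k}\,t^{2k}.
\]
\end{lemma}

\section{Flatness}\label{sec:flat}

Tensors carry the Hilbert--Schmidt norm. For a tensor $T$ of order $k$ write $T[\zeta]=T\cdot\zeta^{\otimes k}$.

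\begin{lemma}[Tensor powers]\label{lem:tensor}
Let $b_1,\dots,b_m\in\C^s$ and $W_k=\operatorname{span}\{b_j^{\otimes k}:j\le m\}$. For a unit vector $\zeta\in\C^s$, let $\kappa_k(\zeta)\le1$ be the norm of the functional $T\mapsto T[\zeta]$ on $W_k$. Then $\kappa_{k+l}\le\kappa_k\kappa_l$. For uniformly random $\zeta$ and symmetric $T$ of order $k$,
\[
\EE|T[\zeta]|^2=\frac{k!}{(s)_k}\|T\|^2,\qquad \EE\kappa_k^2\le m\,(k/s)^k.
\]
\end{lemma}

Put $\rho_q=\min(1,\sqrt{q/d})$. A general polynomial of frequency $\Lambda$ can grow like $e^{c\Lambda}$ at unit distance from the real sphere. At a typical complex point, ridge polynomials grow much more slowly, whatever their directions.

\begin{proposition}[Growth]\label{prop:growth}
Let $F^1,\dots,F^M$ be a real $L^2$-orthonormal basis of $V_U(\Lambda)$, and put $\Phi=(\frac1M\sum_a|F^a|^2)^{1/2}$ on $\mathcal Q$. Let $(x,\xi)$ be a uniformly random orthonormal pair. For every integer $q\ge\log(2m)$ and every $\theta\in\C$ with $|\theta|\le3\pi$,
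\[
\bigl\|\log_+\Phi(x\cos\theta+\xi\sin\theta)\bigr\|_{L^{2q}}\le C(\Lambda\rho_q+q\log d).
\]
\end{proposition}

For $t\in\R^m$ and an integer $K$, let $V_U(\Lambda;K,t)$ consist of the sums $\sum_jp_j(\inn{u_j}\cdot)$ in which $p_j$ has degree at most $N(\Lambda)$ and vanishes to order at least $K$ at $t_j$. Its codimension in $V_U(\Lambda)$ is at most $mK$.

\begin{proposition}[Flatness]\label{prop:flat}
There is an absolute $C_1\ge2$ with the following property. Suppose that $\Lambda\ge1$ and that the integers $q,K$ satisfy
\begin{equation}\label{eq:K}
q\ge\log(2m),\qquad K\ge C_1\bigl(\Lambda\rho_q+q\log d+\log(2m\Lambda)\bigr).
\end{equation}
Then for every $U$ there are $t\in\R^m$ and $\Omega\subset\Sd$ with $\mu(\Omega)\ge1-e^{-2q}$ such that
\[
\sup_\Omega|F|\le e^{-K/2}\|F\|_2\qquad\text{for all }F\in V_U(\Lambda;K,t).
\]
\end{proposition}

\section{Effective dimension of the Sobolev ball}\label{sec:dim}

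Fix $\Lambda$, $K$ and $N\ge N(\Lambda)$. We impose the vanishing conditions on the low degrees only, and set
\[
V^{U,t}=V_U(\Lambda;K,t)\oplus\bigoplus_{N(\Lambda)<\ell\le N}H_{U,\ell},\qquad
S_{U,t}(x)=\sup\{F(x)^2:F\in V^{U,t},\ \|F\|_H\le1\}.
\]

\begin{proposition}\label{prop:dim}
Let $\eta\in(0,1]$ and $q=\lceil\log(2m/\eta)\rceil$, and assume \eqref{eq:K}. For every $U$ there are $t\in\R^m$ and $\Omega\subset\Sd$ with $\mu(\Omega)\ge1-\eta$ and $\int_\Omega S_{U,t}\,d\mu\le25mK/\Lambda^2$.
\end{proposition}

\section{The probabilistic step}\label{sec:prob}

We use three published results.
\begin{itemize}
\item[(W)] A family of $s\ge p$ real polynomials of degree at most $D$ in $p$ variables takes at most $(8eDs/p)^p$ sign vectors in $\{-,0,+\}^s$ (Warren; see \cite{GJ}).
\item[(VC)] If a class of sets has at most $\mathfrak s$ traces on any $n$ points, its empirical and true probabilities are uniformly within $\eta$, except with probability $8\mathfrak s e^{-n\eta^2/32}$ \cite[Theorem~12.5]{DGL}. Our class is semialgebraic, so measurability causes no difficulty.
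\item[(T)] A convex $1$-Lipschitz function of independent $[-1,1]$-valued variables deviates from its mean by more than $r$ with probability at most $Ce^{-cr^2}$ (Talagrand; see \cite[Chapter~5]{Ver}).
\end{itemize}

In this section $\eta\in(0,1]$ and $n\ge C_2\eta^{-2}md\log n$, with $C_2$ a large absolute constant. Set
\begin{equation}\label{eq:par}
q=\lceil\log(2m/\eta)\rceil,\quad K=\lfloor\eta n/m\rfloor,\quad\Lambda=\frac K{2C_1\rho_q},\quad N=n^8,\quad\beta=\frac n{\Lambda^2}.
\end{equation}
Then $m,d,1/\eta\le n$ and $1\le\Lambda\le n^2$. Condition \eqref{eq:K} holds, because $K\ge\frac12C_2d\log n$ while $q\log d+\log(2m\Lambda)\le Cd\log n$.

Index coefficient vectors by pairs $(j,\ell)$ with $j\le m$ and $0\le\ell\le N$, and write $F_a=\sum a_{j\ell}P_\ell(\inn{u_j}\cdot)$. Define matrices $X_U$ and $\Gamma_U$ by $(X_Ua)_i=F_a(x_i)$ and $a^\top\Gamma_Ua=\|F_a\|_H^2$. For $\nu>0$ put
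\[
A_{U,\nu}=X_U(X_U^\top X_U+\beta\Gamma_U+\nu I)^{-1}X_U^\top,\qquad 0\preceq A_{U,\nu}\preceq I.
\]

\begin{lemma}[Uniform trace bound]\label{lem:trace}
With probability at least $1-8e^{-\eta^2n/64}$, we have $\tr A_{U,\nu}\le28\eta n$ for all $U$ and $\nu$.
\end{lemma}

\begin{theorem}[Penalized fitting]\label{thm:pen}
With probability at least $1-Ce^{-c\eta^2n}$, for all $U$ and all $F\in V_{U,N}$,
\[
\frac1n\sum_i(F(x_i)-y_i)^2+\frac{\|F\|_H^2}{\Lambda^2}\ \ge\ \sigma^2-31\eta.
\]
\end{theorem}

\section{Matching interpolants}\label{sec:upper}

Here $d\ge4$, and $\Delta=\min_{i\ne k}\|x_i-x_k\|$.

\begin{lemma}\label{lem:dens}
For $k\le d/2$, the joint density of $k$ coordinates of $x\sim\mu$ is at most $\prod_jh(t_j)$, where $h(t)=2\sqrt d\,e^{-dt^2/4}$. If $d\ge\log n$, then $\Delta\ge e^{-4}$ with probability at least $1-1/n$.
\end{lemma}

The first construction is a quantitative form of the closed-path criterion for interpolation with two directions \cite{BP}. The second uses the standard symmetrization argument for embeddings into $\ell_1$. The third is a minimum-norm random Fourier feature interpolant.

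\begin{proposition}[Two units]\label{prop:two}
With probability at least $1-\delta$, every $y\in[-1,1]^n$ has an interpolant $f\in\RR_2$ with $\Lip(f)\le Cn\sqrt{d/\delta}$.
\end{proposition}

\begin{proposition}[Orthogonal units]\label{prop:mid}
Let $C\log n\le m\le\min(d,n)$. With probability at least $1-2/n$, every $y\in[-1,1]^n$ has an interpolant $f\in\RR_m$ with $\Lip(f)\le C\sqrt d\,n/m$.
\end{proposition}

\begin{proposition}[Random units]\label{prop:wide}
Let $C\log^2n\le m\le n$ and $\log n\le d\le n$. With probability at least $1-C/n$, sign labels have an interpolant $f\in\RR_m$ with $\Lip(f)\le C(\log n)^{3/2}\sqrt d\,n/m$.
\end{proposition}

Each of these is a width-$m$ network for some Lipschitz activation: place the $m$ profiles on disjoint intervals and select them with the biases. That suffices to limit any floor which, like \eqref{eq:old}, is uniform over activations. By the device of Maiorov and Pinkus \cite{MP}, the activation can also be fixed in advance.

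\begin{proposition}[One activation]\label{prop:psi}
There is a single $1$-Lipschitz $\psi_\star$ such that, for sign labels, the interpolants of Propositions~\ref{prop:two} and~\ref{prop:mid} and of Theorem~\ref{thm:one}(ii) can be chosen in $\NN_m(\psi_\star)$, with the Lipschitz bounds doubled. The same holds for Proposition~\ref{prop:wide}, with an arbitrarily small positive fitting error.
\end{proposition}

\section{Sharpness and scope}\label{sec:scope}

\paragraph{A jump near $m=n/d$.} Let $p$ be even and $n\log n=\eta^2d^p$, with $\eta$ a small constant. By \cite[Theorem~2]{BLN}, a ridge sum of width $O(n\log n/d)$ fits sign labels to accuracy $O(\eta)$ with Lipschitz constant $O(\sqrt d)$. At width $cn/(d\log n)$, Theorem~\ref{thm:main} requires $cd^{3/2}$. Reducing the width by a factor $O(\log^2n)$ thus raises the best Lipschitz constant by a factor of order at least $d$.

\paragraph{Weights and activation.} Classes with polynomially bounded parameters cannot fit below the noise floor with fewer than about $n/\log n$ parameters \cite{WHZ,Peter}. For a fixed Lipschitz activation and sufficiently small $c$, fitting in our range is therefore possible only through very large weights. Proposition~\ref{prop:psi} shows that such weights do make it possible, and Theorem~\ref{thm:rate} gives the cost. Particular activations, such as ReLU, may do much worse than $\psi_\star$.

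\paragraph{What is not proved.} We do not treat Conjecture~\ref{conj} at widths above $cn/(d\log n)$, or Gaussian inputs. We do not know whether the factor $\sqrt{\log(2m)}$ is needed. For $C\log n\le m\le d$ it is the only gap in Theorem~\ref{thm:rate}.

\appendix
\section{Proofs}\label{app}

\subsection{Proofs for Section~\ref{sec:intro}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eta=\eps/68$ and the parameters \eqref{eq:par}, and work on the event of Theorem~\ref{thm:pen}. Since
\[
\Lambda\ge c\,\eps\,\frac nm\sqrt{1+\frac d{\log(2m/\eps)}},
\]
it suffices to show that a fitting $f$ has $L:=\Lip(f)\ge\sqrt\eps\,\Lambda/6$. We may assume $L\le\Lambda\le n^2$.

Some residual is at most $1$ in absolute value, so $\|f\|_\infty\le2+2L$. Lemma~\ref{lem:smooth} gives $F\in V_{U,N}$ with $\|F\|_H^2\le9(1+L^2)$ and $\|F-f\|_\infty\le\sqrt2\,n^{-3/2}\le\eta$. The mean squared error of $F$ is at most $\sigma^2-\eps+3\eta$. Theorem~\ref{thm:pen} now gives
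\[
9(1+L^2)/\Lambda^2\ge\eps-34\eta=\eps/2.
\]
For large $C_0$ we have $\eps\Lambda^2\ge36$, and hence $L^2\ge\eps\Lambda^2/36$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bln}]
Apply Theorem~\ref{thm:main} to $\RR_{m+1}$ with $\eps=1/2$, and use $n/m\ge cd\log(2m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The lower bound is Theorem~\ref{thm:main}. For the upper bound, use Proposition~\ref{prop:two} and $\RR_2\subset\RR_m$ when $m<C\log^2n$, and Proposition~\ref{prop:wide} otherwise. The last sentence is Proposition~\ref{prop:mid}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
(i) We refine the collision argument of \cite[Theorem~8.3]{Sh} by handling the affine term separately. Let $k=\lceil C'd\log n\rceil$ and $D=\lfloor c'n^2/k\rfloor$, with $C'$ large and $c'$ small. The upper bound on $d$ makes $k/n$ as small as we wish, so $D\ge n$. Cut $\{|t|\le1/(2\sqrt d)\}$ into $D$ cells of length $w=1/(D\sqrt d)$.

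\emph{Step 1 (close pairs).} Fix a unit vector $\hat u$. The projection $\inn{\hat u}{x_i}$ falls in each cell with probability at least $c/D$. Reveal the points in order. Each point in the first half falls in an empty cell with conditional probability at least $c$. So at least $cn\ge2k$ cells become occupied, except with probability $e^{-cn}$.

Pair a point of the second half with one of the first whenever it falls in an occupied cell not yet used for a pair. Until $k$ pairs are formed, this has conditional probability at least $cn/D$ at each step. The corresponding binomial variable has mean at least $16k$ if $c'$ is small. Thus there are $k$ disjoint same-cell pairs, except with probability $2e^{-k}$.

\emph{Step 2 (labels).} Fix also $\hat v\in\R^d$. Given the inputs, each pair satisfies
\begin{equation}\label{eq:pair}
|y_i-y_{i'}-\inn{\hat v}{x_i-x_{i'}}|<1
\end{equation}
independently, with probability at most $1/2$. Let $\hat u$ range over a $w$-net of the sphere and $\hat v$ over a $\frac1{16}$-net of the ball of radius $1/w$. Since $1/w\le n^3$, there are at most $e^{Cd\log n}$ choices. For large $C'$, with probability at least $1-1/n$, each choice has a pair violating \eqref{eq:pair}.

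\emph{Step 3 (conclusion).} Suppose $f$ fits as stated and $L=\Lip(f)\le1/(20w)$. Normalize so that $\|u\|=1$ and $v\perp u$. Comparing $f$ at $\pm v/\|v\|$ gives $\|v\|\le L$. Evaluating at $tu+\sqrt{1-t^2}\,e$, with $e$ a unit vector orthogonal to $u$ and $v$, shows that $g$ is $2L$-Lipschitz on $[-\frac12,\frac12]$. Take net points $\hat u,\hat v$ close to $u,v$. Each pair for $\hat u$ has its $u$-projections in $[-\frac12,\frac12]$ and within $3w$ of each other. The left side of \eqref{eq:pair} is then at most $\frac12+6Lw+\frac18<1$ for every pair, a contradiction. Finally, $1/w\ge cn^2/(\sqrt d\log n)$.

(ii) We use Bang's sign choice \cite{Bang}. List the differences $x_i-x_{i'}$, $i<i'$, as $z_1,z_2,\dots$, and choose signs maximizing the norm of $u=\sum_r\pm z_r$. Changing one sign cannot increase the norm, so $|\inn u{z_r}|\ge\|z_r\|^2\ge\Delta^2$ for all $r$.

Except with probability $C/n$, we have $\Delta\ge e^{-4}$ and $\sum_ix_ix_i^\top\preceq C(n/d)I$, by Lemma~\ref{lem:dens} and \cite[Theorem~4.6.1]{Ver}. Then
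\[
\sum_rz_rz_r^\top\preceq n\sum_ix_ix_i^\top\preceq C(n^2/d)I,
\]
so $\|u\|\le Cn^2/\sqrt d$. The piecewise-linear $g$ through the points $(\inn u{x_i},y_i)$, extended by constants, has slope at most $2/\Delta^2$. Take $f=g(\inn u\cdot)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:poly}}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Let $F(x)=\EE f(x')$, where $x'$ has $\mu$-density proportional to $(1+\inn x{x'})^N$. By the Funk--Hecke formula, this operator multiplies each degree by a scalar, which vanishes for $\ell>N$. The scalars lie in $[-1,1]$ because the operator is an average. The degree-$\ell$ part of $g_j(\inn{u_j}\cdot)$ is a multiple of $P_\ell(\inn{u_j}\cdot)$. Hence $F\in V_{U,N}$ and $\|F\|_H^2\le\|f\|_H^2\le\|f\|_\infty^2+L^2$.

The variable $\|x-x'\|^2/4$ has the law $\mathrm{Beta}(\frac{d-1}2,N+\frac{d-1}2)$. Therefore $\EE\|x-x'\|^2\le2d/N$, which gives the uniform estimate.
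\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
For a Haar-distributed orthogonal matrix $O$ and $a,a'\in\Sd$, the Funk--Hecke formula gives
\[
\EE F(Oa)F(Oa')=\sum_\ell\|F_\ell\|_2^2P_\ell(a\cdot a').
\]
Both sides are polynomials in $a$ and $a'$, so the identity extends to $\mathcal Q\times\mathcal Q$. Take $a=e_1+t(e_2+ie_3)$ and $a'=\bar a$, so that $a\cdot a'=1+2t^2$. Expand $P_\ell(1+2t^2)$ by its hypergeometric series, and use $(\ell-r)(\ell+d-2+r)=\lambda_\ell-\lambda_r$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:flat}}

\begin{proof}[Proof of Lemma~\ref{lem:tensor}]
We have $W_{k+l}\subset W_k\otimes W_l$. On the larger space, evaluation at $\zeta$ is the tensor product of two functionals, and so has norm $\kappa_k\kappa_l$.

By unitary invariance and Schur's lemma, $\EE(\zeta\zeta^*)^{\otimes k}$ is the projection onto the symmetric tensors divided by their dimension $(s)_k/k!$. This is the first identity. Sum it over an orthonormal basis of $W_k$, which has at most $m$ elements, and use $k!/(s)_k\le(k/s)^k$.
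\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
\emph{Step 1 (an affine space inside $\mathcal Q$).} Write $\theta=a+ib$. Then
\[
x\cos\theta+\xi\sin\theta=x'\cosh b+i\xi'\sinh b,
\]
where $(x',\xi')$ is the pair $(x,\xi)$ rotated by the angle $a$, again a uniform orthonormal pair.

Let $s=\lfloor(d-1)/2\rfloor\ge d/4$. Draw a uniform orthonormal frame $(x,v_1,w_1,\dots,v_s,w_s)$, and define $E\zeta=\sum_r\zeta_r(v_r+iw_r)$ for $\zeta\in\C^s$. Since $x\cdot E\zeta=E\zeta\cdot E\zeta=0$, the affine space $x+E\C^s$ lies in $\mathcal Q$.

For a fixed unit $\zeta$, we have $E\zeta=v+iw$ with $(x,v,w)$ a uniform orthonormal triple. With $t=|\sinh b|\le C$, the point $z=x+tE\zeta$ has orthogonal real and imaginary parts, of lengths $\cosh b$ and $|\sinh b|$, and a rotation-invariant law. It therefore has the law of the point in the statement. From now on $\zeta$ is a uniform unit vector independent of the frame.

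\emph{Step 2 (Taylor coefficients).} Let $F=\sum_jp_j(\inn{u_j}\cdot)\in V_U(\Lambda)$ and $b_j=E^\top u_j$. Then
\[
F(x+tE\zeta)=\sum_kt^kT_k[\zeta],\qquad T_k=\sum_j\frac{p_j^{(k)}(\inn{u_j}x)}{k!}\,b_j^{\otimes k}\in W_k.
\]
The tensors $T_k$ and spaces $W_k$ depend on the frame but not on $\zeta$. Terms of different order are orthogonal, since the law of $\zeta$ is invariant under multiplication by a phase. By Lemma~\ref{lem:tensor}, for every $t\ge0$,
\[
\EE|F(x+tE\zeta)|^2=\sum_kt^{2k}\frac{k!}{(s)_k}\,\EE\|T_k\|^2.
\]
Compare coefficients with Lemma~\ref{lem:moment}. Using $\lambda_\ell\le\Lambda^2$ and $s\le(d-1)/2$, we get
\[
\EE\|T_k\|^2\le\|F\|_2^2\,\Lambda^{2k}/k!^2.
\]
Let $T_k^a$ be the tensors of the basis function $F^a$. The random variable $A\ge0$ defined by
\[
A^2=\frac1M\sum_{a,k}\frac{k!^2}{(2\Lambda)^{2k}}\|T_k^a\|^2
\]
thus satisfies $\EE A^2\le4/3$. By Minkowski's inequality,
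\[
\Phi(z)\le A\sum_k\kappa_k(\zeta)\frac{(2t\Lambda)^k}{k!}.
\]

\emph{Step 3 (one order controls the rest).} Put $\phi=\max(\kappa_q(\zeta)^{1/q},d^{-1/2})\le1$. Submultiplicativity gives
\[
\kappa_k\le\kappa_q^{\lfloor k/q\rfloor}\le\phi^{k-q}\le d^{q/2}\phi^k.
\]
Hence
\[
\log_+\Phi(z)\le\log_+A+\tfrac q2\log d+2t\Lambda\phi.
\]
Since $\PP(\log A>r)\le\frac43e^{-2r}$, the first term has $L^{2q}$ norm at most $Cq$. By Lemma~\ref{lem:tensor} and $m\le e^q$,
\[
\|\kappa_q^{1/q}\|_{L^{2q}}=(\EE\kappa_q^2)^{1/(2q)}\le\sqrt{eq/s}.
\]
Together with $\phi\le1$, this gives $\|\phi\|_{L^{2q}}\le C\rho_q$ and completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
Let $Y(x,\xi)$ be the mean of $\log_+\Phi(x\cos\theta+\xi\sin\theta)$ over the circle $|\theta|=3\pi$. Proposition~\ref{prop:growth} and Minkowski's inequality give $\|Y\|_{L^{2q}}\le B:=C(\Lambda\rho_q+q\log d)$. Choose $x_0$ with $\EE_\xi Y(x_0,\xi)^{2q}\le B^{2q}$, and set $t_j=\inn{u_j}{x_0}$.

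Let $\Omega$ be the union of the real great circles $\gamma(\theta)=x_0\cos\theta+\xi\sin\theta$ for which $Y(x_0,\xi)\le eB$. Markov's inequality and polar coordinates at $x_0$ give $\mu(\Omega)\ge1-e^{-2q}$.

Take such a circle and $F\in V_U(\Lambda;K,t)$ with $\|F\|_2=1$. Then $|F|\le\sqrt M\,\Phi$ on $\mathcal Q$, and $F\circ\gamma$ vanishes to order at least $K$ at $0$. So
\[
G(\theta)=M^{-1/2}(3\pi/\theta)^KF(\gamma(\theta))
\]
is entire, and $|G|\le\Phi\circ\gamma$ on $|\theta|=3\pi$. At points with $|\theta|\le\pi$, the Poisson kernel of this circle is at most $2$. Subharmonicity of $\log|G|$ therefore gives $\log|G(\theta)|\le2eB$ there. On the real circle we obtain $|F|\le\sqrt M\,3^{-K}e^{2eB}$. Since $M\le2m\Lambda$, this is at most $e^{-K/2}$ when $C_1$ is large.
\end{proof}

\subsection{Proofs for Section~\ref{sec:dim}}

\begin{proof}[Proof of Proposition~\ref{prop:dim}]
For a finite-dimensional Hilbert space of functions, the supremum of $F(x)^2$ over the unit ball is the sum of the squares of an orthonormal basis at $x$. This \emph{evaluation function} is additive over orthogonal sums. For the $L^2$ norm, its integral is the dimension.

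For $r\ge0$ put $\Lambda_r=2^r\Lambda$, $q_r=q+r$ and $K_r=3^rK$. These satisfy \eqref{eq:K}, because $2^r\sqrt{1+r}\le3^r$ and $1+r\le3^r$. Proposition~\ref{prop:flat} supplies vectors $t^{(r)}$ and sets $\Omega_r$. Let $t=t^{(0)}$ and $\Omega=\bigcap_r\Omega_r$. Then $\mu(\Omega^c)\le2e^{-2q}\le\eta$.

Let $S_r$ be the $L^2$ evaluation function of $V_U(\Lambda_r)$. Splitting this space into $V_U(\Lambda_r;K_r,t^{(r)})$ and its orthogonal complement gives
\[
\int_\Omega S_r\,d\mu\le1+mK_r\le2m3^rK.
\]
The space $V^{U,t}$ is the $H$-orthogonal sum of $V_U(\Lambda;K,t)$ and the blocks of degrees $\ell\le N$ with $\Lambda_{r-1}^2<\lambda_\ell\le\Lambda_r^2$, $r\ge1$. On the $r$-th block, $\|F\|_H\ge\Lambda_{r-1}\|F\|_2$. Hence on $\Omega$
\[
S_{U,t}\le e^{-K}+\sum_{r\ge1}S_r/\Lambda_{r-1}^2.
\]
By \eqref{eq:K}, $e^{-K}\le\Lambda^{-2}$. The integral of the sum is at most $8mK\Lambda^{-2}\sum_{r\ge1}(3/4)^r=24mK/\Lambda^2$.
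\end{proof}

\subsection{Proofs for Section~\ref{sec:prob}}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
\emph{Step 1 (level sets).} The space $V^{U,t}$ is spanned by at most $m(N+1)$ functions:
\[
(\inn{u_j}x-t_j)^K\inn{u_j}x^k\quad(0\le k\le N(\Lambda)-K),\qquad P_\ell(\inn{u_j}x)\quad(N(\Lambda)<\ell\le N).
\]
Collect them in a vector $p(x)$, and let $\Gamma$ be their Gram matrix for $\|\cdot\|_H$. The entries of both are polynomials of degree at most $2N$ in $(U,t)$. The vector $p(x)$ is orthogonal to $\ker\Gamma$, so $p(x)^\top(\Gamma+\nu I)^{-1}p(x)$ increases to $S_{U,t}(x)$ as $\nu\downarrow0$.

On any finite set, the level set $\{S_{U,t}>\tau\}$ therefore agrees, for small $\nu>0$, with
\[
\bigl\{x:\ p(x)^\top\operatorname{adj}(\Gamma+\nu I)\,p(x)>\tau\det(\Gamma+\nu I)\bigr\}.
\]
For fixed $x$ this is a polynomial inequality of degree at most $n^C$ in the $md+m+2$ variables $(U,t,\nu,\tau)$. By (W), the level sets have at most $e^{Cmd\log n}$ traces on $n$ points. Apply (VC) and integrate over $\tau\in(0,\beta)$. With the stated probability, for all $U$ and $t$,
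\[
\frac1n\sum_i\min\bigl(1,S_{U,t}(x_i)/\beta\bigr)\le\int\min(1,S_{U,t}/\beta)\,d\mu+\eta.
\]
Given $U$, take $t$ from Proposition~\ref{prop:dim}. The right side is then at most $2\eta+25mK/n\le27\eta$.

\emph{Step 2 (the trace).} Let $Z$ be the space of coefficient vectors $a$ for which each polynomial $\sum_{\ell\le N(\Lambda)}a_{j\ell}P_\ell$ vanishes to order at least $K$ at $t_j$. It has codimension at most $mK$, and $F_a\in V^{U,t}$ for $a\in Z$.

Put $Q=X_U^\top X_U+\beta\Gamma_U+\nu I$. Extend a $Q$-orthonormal basis of $Z$ to a $Q$-orthonormal basis $(e_b)$ of the whole coefficient space. Then $\tr A_{U,\nu}=\sum_b\|X_Ue_b\|^2$, and each term is at most $1$. The terms from $Z$ sum to
\[
\sum_i\sup\{F_a(x_i)^2:a\in Z,\ a^\top Qa\le1\}\le\sum_i\min\bigl(1,S_{U,t}(x_i)/\beta\bigr)\le27\eta n.
\]
The remaining terms sum to at most $mK\le\eta n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pen}]
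Condition on inputs for which Lemma~\ref{lem:trace} holds and $\sum_i\Var(y_i\mid x_i)\ge n(\sigma^2-\eta)$. By Hoeffding's inequality, the second condition fails with probability at most $e^{-2\eta^2n}$.

The entries of $A_{U,\nu}$ lie in $[-1,1]$. They are ratios of polynomials in $(U,\nu)$ of degree at most $n^C$, with positive denominator. Compare each entry with every multiple of $\eta/n$ in $[-1,1]$. By (W), these comparisons have at most $e^{Cmd\log n}$ outcomes. Matrices with the same outcome differ by at most $\eta/n$ in each entry, hence by at most $\eta$ in operator norm. Choose one matrix $A=A_{U,\nu}$ for each outcome that occurs. This choice does not involve the labels.

For each chosen $A$, the conditional mean of $y^\top(I-A)y$ is at least
\[
\sum_i(1-A_{ii})\Var(y_i\mid x_i)\ge n(\sigma^2-\eta)-\tr A\ge n(\sigma^2-29\eta).
\]
This quadratic form is convex and $2\sqrt n$-Lipschitz on $[-1,1]^n$. By (T) and a union bound, all the chosen forms are at least $n(\sigma^2-30\eta)$, except with probability $Ce^{Cmd\log n-c\eta^2n}$. For large $C_2$ this is at most $Ce^{-c\eta^2n/2}$.

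Consequently, for all $U$, $\nu$ and $a$,
\[
\|y-X_Ua\|^2+\beta\|F_a\|_H^2+\nu\|a\|^2\ \ge\ y^\top(I-A_{U,\nu})y\ \ge\ n(\sigma^2-31\eta).
\]
The first inequality holds because the middle term is the minimum of the left side over $a$. Let $\nu\downarrow0$ and divide by $n$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:dens}]
On the unit ball of $\R^k$, the density equals
\[
\frac{\Gamma(d/2)}{\pi^{k/2}\Gamma((d-k)/2)}(1-\|t\|^2)^{(d-k-2)/2}\le\Bigl(\frac d{2\pi}\Bigr)^{k/2}e^{1-d\|t\|^2/4}\le\prod_jh(t_j).
\]
A cap of chord radius $r\le1$ has measure at most $r^{d-1}$. Hence $\PP(\Delta<e^{-4})\le n^2e^{-3d}\le1/n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Let $s_i,t_i$ be the first two coordinates of $x_i$, and let $\ell=C'n\sqrt{d/\delta}$. It suffices to find numbers $a_i$ such that, for all $i\ne k$,
\[
a_i-a_k\le\ell|s_i-s_k|,\qquad a_i-a_k\le y_i-y_k+\ell|t_i-t_k|.
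\]
Indeed, $s_i\mapsto a_i$ and $t_i\mapsto y_i-a_i$ then extend to $\ell$-Lipschitz profiles, and their sum is a $\sqrt2\,\ell$-Lipschitz interpolant.

View the two types of inequality as red and blue arcs, weighted by their right sides. A system of difference constraints is solvable unless it has a cycle of negative weight. A negative cycle with the fewest arcs has distinct vertices. Its colours alternate, by the triangle inequality. If it has $2k$ arcs, the labels contribute at least $-2k$. So its $2k$ gaps, $|s_i-s_{i'}|$ on red arcs and $|t_i-t_{i'}|$ on blue arcs, have sum less than $2k/\ell$.

Fix the sequence of vertices. The gaps involve disjoint pairs of coordinates. Under the dominating product measure of Lemma~\ref{lem:dens}, their joint density is at most $(2\|h\|_\infty\|h\|_1)^{2k}\le(C\sqrt d)^{2k}$. The event therefore has probability at most
\[
(C\sqrt d)^{2k}\frac{(2k/\ell)^{2k}}{(2k)!}\le(eC\sqrt d/\ell)^{2k}.
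\]
Sum over the at most $n^{2k}$ sequences and over $k\ge1$. The total is at most $\delta$ for large $C'$, and the event excluded does not depend on $y$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mid}]
\emph{Step 1 (features).} Let $w=\alpha m/(n\sqrt d)$, with $\alpha\le1$ a small constant, and put $\tau(t)=\frac2w\operatorname{dist}(t,w\mathbb Z)\in[0,1]$. A \emph{bin} $J$ consists of a coordinate $j\le m$ and an interval $[kw,(k+1)w)$, $k\ge0$. Its feature $\varphi_J(x)$ equals $\operatorname{sign}(x^{(j)})\tau(x^{(j)})$ when $|x^{(j)}|$ lies in the interval, and $0$ otherwise. We write $i\in J$ when $|x_i^{(j)}|$ lies in the interval.

A combination of these features with coefficients in $[-R,R]$ belongs to $\RR_m$ and is $(2R\sqrt m/w)$-Lipschitz. We take $R=C/\sqrt m$, which gives the required bound. By comparing support functions, such combinations interpolate all of $[-1,1]^n$ provided
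\begin{equation}\label{eq:dual}
\sum_J|Z_J(a)|\ge c\sqrt m\,\|a\|_1\quad\text{for all }a\in\R^n,\qquad Z_J(a):=\sum_ia_i\varphi_J(x_i).
\end{equation}

\emph{Step 2 (occupancy).} Each bin has probability at most $4\alpha m/n$. Apply Chernoff's bound to the bin of each of the $nm$ sample coordinates. Except with probability $1/(2n)$, all bins contain at most $b=C(\alpha m+\log n)$ points.

Since $h$ is unimodal and $w\|h\|_\infty\le2$, we have $\int_{\{\tau\le\gamma\}}h\le C\gamma$. By Lemma~\ref{lem:dens}, a given point has $\tau\le\gamma$ in at least $\lfloor m/2\rfloor$ of its first $m$ coordinates with probability at most $2^m(C\gamma)^{\lfloor m/2\rfloor}$. For a small absolute $\gamma$ this is at most $e^{-m}$. Except with probability $1/(2n)$, therefore,
\[
W_i:=\sum_J\varphi_J(x_i)^2\ge c_1m\quad\text{for all }i,
\]
where $c_1$ does not depend on $\alpha$.

\emph{Step 3 (signs).} Condition on the absolute values of all coordinates, and assume both events of Step~2. For $i\in J$ we have $\varphi_J(x_i)=\epsilon_{iJ}\tau_{iJ}$, with fixed $\tau_{iJ}\in[0,1]$ and independent uniform signs $\epsilon_{iJ}$. Define the norm
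\[
\|a\|_*=\sum_J\Bigl(\sum_{i\in J}\tau_{iJ}^2a_i^2\Bigr)^{1/2}\ \ge\ c_1m\|a\|_1/\sqrt b.
\]
Khintchine's inequality gives $\EE\sum_J|Z_J(a)|\ge\|a\|_*/\sqrt2$.

Let $D$ be the largest absolute deviation of $\sum_J|Z_J(a)|$ from its mean over $\|a\|_*\le1$, and put $p=\log n$. The processes $Z_J$ are independent and symmetric. Symmetrization and contraction \cite[Lemma~6.3, Theorem~4.12]{LT} yield
\[
\|D\|_{L^p}\le4\Bigl\|\sup_{\|a\|_*\le1}\Bigl|\sum_ia_i\xi_i\Bigr|\Bigr\|_{L^p},\qquad\xi_i=\sum_{J\ni i}\epsilon_{iJ}\tau_{iJ}.
\]
Write $\sum_ia_i\xi_i=\sum_J\sum_{i\in J}(\tau_{iJ}a_i)(\tau_{iJ}\xi_i/W_i)$. By Cauchy--Schwarz, the supremum is at most $(c_1m)^{-1}\max_J(\sum_{i\in J}\xi_i^2)^{1/2}$.

The $\xi_i$ are independent and sub-Gaussian with variance proxy $m$. Thus $\EE\exp(\sum_{i\in J}\xi_i^2/4m)\le2^{b/2}$ for each of the at most $n^2$ nonempty bins. It follows that
\[
\|D\|_{L^p}\le C\sqrt{(b+\log n)/m}\le C\sqrt{\alpha+(\log n)/m}.
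\]
For small $\alpha$ and large $m/\log n$, this is at most $1/(5e)$, and also $b\le m$. By Markov's inequality, $D\le1/5$ except with probability $1/n$. In that case $\sum_J|Z_J(a)|\ge\|a\|_*/2$ for all $a$, which proves \eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wide}]
Let $C'$ be large, assume $m\ge C'\log^2n$, and put $B=\lceil C'n\log n/m\rceil$. Draw $u_1,\dots,u_m$ independently from $N(0,I_d)$, and define
\[
\varphi(x)=(mB)^{-1/2}\bigl(e^{\mathrm ik\inn{u_j}x}\bigr)_{j\le m,\ B\le k<2B}.
\]
Let $\Psi$ have rows $\varphi(x_i)^\top$. Then $G=\Psi\Psi^*=\frac1m\sum_jG_j$, where $G_j\succeq0$ has entries $\frac1B\sum_ke^{\mathrm ik\inn{u_j}{x_i-x_{i'}}}$.

\emph{Step 1 (conditioning).} Averaged over $u_j$, the matrix $G_j$ has unit diagonal and off-diagonal entries in $[0,e^{-B^2\Delta^2/2}]$. On $\{\Delta\ge e^{-4}\}$ this average is at least $\frac34I$.

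Since $d\ge\log n$, we have $\|u_j\|\ge c\sqrt d$ except with probability $n^{-10}$. Given such a $u_j$, the phases $\inn{u_j}{x_i}$ modulo $2\pi$ are i.i.d.\ with density at most $C$, by Lemma~\ref{lem:dens}. Cut the circle into $B$ equal arcs. Except with probability $n^{-10}$, each contains at most $b=C(n/B+\log n)$ phases. The phases then split into at most $3b$ families, each $2\pi/B$-separated.

For such a family $(\theta_i)$, the large sieve \cite{Mon} states that $\sum_i|\sum_{B\le k<2B}a_ke^{\mathrm ik\theta_i}|^2\le2B\sum_k|a_k|^2$. Hence $\|G_j\|\le6b$, except with joint probability $2n^{-10}$.

Fix inputs with $\Delta\ge e^{-4}$ for which the conditional probability of $\|G_j\|>6b$ is at most $2n^{-9}$. This excludes probability at most $2/n$. Since $\|G_j\|\le n$ always, the independent matrices $G_j\mathbf 1\{\|G_j\|\le6b\}$ have mean at least $\frac12I$. The matrix Chernoff bound \cite[Theorem~1.1]{Tropp} gives $G\succeq\frac14I$, except with probability $ne^{-m/(96b)}\le1/n$.

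\emph{Step 2 (gradient).} The function $f(x)=\operatorname{Re}\bigl(\varphi(x)^\top\Psi^*G^{-1}y\bigr)$ lies in $\RR_m$ and interpolates the data. Also $\|\Psi^*G^{-1}\|\le2$. Except with probability $2e^{-m}$, the matrix with rows $u_j$ has norm at most $C(\sqrt m+\sqrt d)$.

For fixed $x$ and $\|v\|\le1$, the derivative $\partial_vf(x)$ is thus a linear form in the independent signs $y_i$ whose coefficient vector has length at most
\[
2\|\partial_v\varphi(x)\|\le CB\sqrt{1+d/m}.
\]
The function $f$ depends only on the projection onto the span of the $u_j$, which has dimension at most $r=\min(m,d)$. Its first and second derivatives are at most $n^C$ everywhere. Apply Hoeffding's inequality on an $n^{-C}$-net of pairs $(x,v)$ in the unit ball of this span, which has at most $e^{Cr\log n}$ elements. Except with probability $1/n$,
\[
\sup_{\|x\|\le1}\|\nabla_{\R^d}f(x)\|\le CB\sqrt{(1+d/m)\,r\log n}\le CB\sqrt{d\log n}.\qedhere
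\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:psi}]
List as $g_1,g_2,\dots$ the rational polynomials on $[-1,1]$ and the continuous piecewise-linear functions on $[-1,1]$ with rational nodes and values. For $|t|\le1$ set
\[
\psi_\star(4r+t)=\frac{g_r(t)}{1+\|g_r\|_\infty+\Lip(g_r)},
\]
with norms taken on $[-1,1]$. Interpolate linearly between these intervals, and extend by a constant on the left. Then $\psi_\star$ is $1$-Lipschitz. Every sum of $m$ ridge functions with listed profiles agrees on the sphere with a member of $\NN_m(\psi_\star)$.

In the first three constructions the normalized directions are orthonormal, the Lipschitz bound is $\sqrt m$ times a common bound on the slopes of the profiles, and the projections $\inn{u_j}{x_i}$ are almost surely distinct for each $j$. Perturb the profile values at these projections to rational numbers whose sums over $j$ are still $y_i=\pm1$. Interpolate the new values by listed piecewise-linear functions that are constant near each projection. For small perturbations and neighbourhoods, the slope bound at most doubles.

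In Proposition~\ref{prop:wide} the profiles are smooth, so we approximate them in $C^1[-1,1]$ by rational polynomials.
\end{proof}

\end{document}
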